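# The Price of Weak Prior Knowledge in Quadratic Regression Under Sparse Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies the recovery of a state in $\mathbb R^n$ from an initial guess and $m$ quadratic equations, some of which carry errors of arbitrary size. Molybog, Madani and Lavaei (2020) measure the quality of the guess by a number $\alpha$. When the Jacobian at the state is Gaussian and the errors are randomly located, their guarantee requires $\alpha>1$ and covers $O(\alpha\sqrt m)$ errors. We determine how far the dependence on $\alpha$ can be improved in this model. For any fixed error fraction below one half, and $m$ a large enough multiple of $n$, a short randomized sequence of conic programs recovers the state with probability $n^{-O(1/\alpha^2)}$, for every $\alpha>0$. The order of the exponent is optimal: for fixed $m/n\ge16$ and $\alpha$ between $n^{-1/4}$ and a small constant, no estimator can guarantee more than $n^{-\Omega(1/\alpha^2)}$. If the solution is unique, $n^{O(1/\alpha^2)}$ runs find it. For fixed $m/n\ge 16$ and small fixed $\alpha$, finding it takes time $n^{\Omega(1/\alpha^2)}$ under the randomized Exponential Time Hypothesis. We also give two deterministic recovery conditions, and show that violating both by a factor $1+\varepsilon$ makes recovery at least as hard as finding a planted sparse vector.

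**Keywords:** quadratic regression, conic programming, sparse noise, lower bounds

## 1. Introduction

Quadratic regression asks for a vector $x\in\mathbb R^n$, up to sign, from the measurements

$$y_r=x^TM_rx+\eta_r,\qquad r=1,\dots,m. \tag{1}$$

The symmetric matrices $M_r$ are known. The vector $\eta$ has at most $N$ nonzero entries, whose locations and sizes are unknown. In applications such as power system state estimation, a guess $\hat x$ is also available. How accurate must this guess be?

Molybog et al. (2020) build the guess into the objective of a penalized semidefinite program (SDP) and summarize its quality by a parameter $\alpha$. Their stochastic model is broad: the vectors $M_rx$ are independent and standard Gaussian, but the matrices $M_r$ are otherwise arbitrary. For $N$ randomly located errors, their Theorem 13 gives exact recovery when $\alpha$ exceeds a threshold that is at least $1+N/\sqrt m$. A fixed $\alpha$ therefore covers $O(\sqrt m)$ errors, and nothing is guaranteed for $\alpha\le1$.

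Much more is known when the whole matrices $M_r$ are random. A constant fraction of errors can then be corrected from a computable starting point (Duchi and Ruan, 2019; Li et al., 2020; see also Charisopoulos et al., 2021). These results use global properties of the measurement map that the model above does not provide. Under local assumptions alone, both first-order methods (Davis et al., 2018) and semidefinite relaxations (Cifuentes et al., 2022) succeed within a radius proportional to the ratio of a first-order conditioning constant to the curvature. In the present model this corresponds to $\alpha$ above a constant. We know of no earlier guarantee in this model for an arbitrarily small constant $\alpha$, or of a matching lower bound.

Our method guesses the nonlinear part of the equations. The closest algorithmic precedent is the enumeration of nets over linear images of density matrices, which Brandão and Harrow (2015) use to estimate operator norms. That work does not address exact recovery or corrupted data.

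### 1.1 Contributions and Organization

Section 2 sets up the problem. Section 3 sharpens the analysis of the penalized SDP and introduces a randomized method that improves a poor guess. Section 4 shows that, in the Gaussian model with $m$ a large multiple of $n$, this method corrects any fixed error fraction below one half with probability $n^{-O(1/\alpha^2)}$.

Section 5 contains three lower bounds, all with $m$ proportional to $n$. The first is unconditional and shows that the order $1/\alpha^2$ is optimal for $\alpha$ between $n^{-1/4}$ and a small constant. The second assumes the randomized Exponential Time Hypothesis and gives the same exponent for the running time, for small fixed $\alpha$, when the solution is unique. The third is a reduction which shows that the constants in our deterministic conditions are sharp if the planted sparse vector problem is hard.

### 1.2 Notation

The symbol $\|\cdot\|$ is the Euclidean norm of a vector or the spectral norm of a matrix, and $\|\cdot\|_F$ is the Frobenius norm. The matrix $J_{\mathcal S}$ consists of the columns of $J$ indexed by $\mathcal S$. Euclidean projection onto a convex set $\mathcal K$ is written $\Pi_{\mathcal K}$. The letter $g$ denotes a standard Gaussian vector, and $C$ an absolute constant that may change between occurrences.

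## 2. Problem Formulation and Preliminaries

Let $n\ge2$ and $\hat x\ne0$. Let $\mathcal B$ be a set of $N$ *bad* indices containing the support of $\eta$, and let $\mathcal G$ be its complement. An algorithm receives the matrices $M_r$ and the vectors $y$ and $\hat x$. Define

$$J=[M_1x\ \cdots\ M_mx],\qquad \delta=\operatorname{dist}(x,\mathbb R\hat x),$$

$$L=\max_r\|M_r\|,\qquad v=\Big\|\frac1m\sum_rM_r^2\Big\|^{1/2}\le L,\qquad \alpha=\frac1{2L\delta}.$$

This $\alpha$ is the parameter $\alpha_{\rm SDP}$ of Molybog et al. (2020) when their objective matrix is the projector onto $\hat x^\perp$. No other objective matrix that they allow gives a larger value.

**Definition 1** *Let $0<\sigma\le\gamma\le\Gamma$. An instance is $(\sigma,\gamma,\Gamma)$-regular if, for all $u\in\mathbb R^n$,*

$$\gamma\|u\|\le\frac{\|J^Tu\|}{\sqrt m}\le\Gamma\|u\|,\qquad \frac{\|J_{\mathcal G}^Tu\|_1-\|J_{\mathcal B}^Tu\|_1}{m}\ge\sigma\|u\|. \tag{2}$$

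*We write $\theta=(\sigma^2+\gamma^2-\Gamma^2)/\Gamma^2$.*

Regularity concerns only the first derivatives at $x$. Unlike the subset constants of Molybog et al. (2020), the constants $\gamma$ and $\Gamma$ refer to the full matrix $J$.

**Definition 2** *A random instance is Gaussian if $J$ has independent standard normal entries and $\mathcal B$ is a uniformly random $N$-set independent of $J$. An instance is identifiable if $\pm x$ are the only vectors $z$ that violate at most $N$ of the equations $z^TM_rz=y_r$.*

In a Gaussian instance, the values of $\eta$ may depend arbitrarily on the rest of the instance.

Put $\mathcal A(Z)=(\langle M_r,Z\rangle)_{r\le m}$ and $D_z=m^{-1/2}[M_1z\ \cdots\ M_mz]^T$. The map $z\mapsto D_z$ is linear, and

$$D_zu=D_uz=m^{-1/2}\mathcal A(zu^T),\qquad \|D_z\|_F\le v\|z\|. \tag{3}$$

In the upper bounds, we count solving a convex conic program of polynomial size, computing a singular value decomposition, and drawing a random real number as exact polynomial-time operations.

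## 3. Conic Optimization Methods

### 3.1 Penalized Semidefinite Programming

With $M=I-\hat x\hat x^T/\|\hat x\|^2$, the penalized SDP of Molybog et al. (2020) is

$$\underset{W\succeq0}{\text{minimize}}\quad\langle M,W\rangle+\mu\|y-\mathcal A(W)\|_1. \tag{4}$$

We always take $\mu=(1-1/n)/(mv)$, which can be computed from the data.

**Lemma 3** *If the instance is $(\sigma,\gamma,\Gamma)$-regular and $v\delta<(1-1/n)\sigma$, then $xx^T$ is the unique solution of (4).*

**Proof** See Appendix A. ∎

### 3.2 Randomized Conic Descent

Throughout this subsection the instance is regular with $\theta>0$. Dividing the equations by $\Gamma$, we assume $\Gamma=1$.

Far from $x$, the quadratic terms can dominate the linear ones. They lie, however, in a convex set of small Gaussian width, and any point of such a set can be guessed with reasonable probability.

Let $\mathcal K$ be a compact convex set containing $0$. The procedure $\mathrm{Sample}(\mathcal K,w,\epsilon)$ starts from $u=0$ and $\rho=3w$. While $\rho>\epsilon$, it draws a fresh $g$ and sets

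$$u\leftarrow\Pi_{\mathcal K}\Big(u+\frac{\rho^2}{16w}\,g\Big),\qquad \rho\leftarrow\rho/2.$$

It then returns $u$.

**Lemma 4** *Suppose that $\mathbb E\sup_{u\in\mathcal K}\langle g,u\rangle\le w$. For every fixed $u^*\in\mathcal K$, the output is within $\epsilon$ of $u^*$ with probability at least $\exp(-200w^2/\epsilon^2)$.*

**Proof** See Appendix A. ∎

This is an algorithmic form of Sudakov's inequality. Its proof uses the Gaussian shift argument behind the dual Sudakov inequality (Ledoux and Talagrand, 1991, Section 3.3).

Given a center $c$ and a radius $R$, form $\widetilde D$ from $D_c$ by moving each of its $n$ singular values to the nearest point of $[\gamma,1]$. Define

$$\mathcal K(c,R)=\Big\{(q,p):\ q=m^{-1/2}\mathcal A(Z),\ \ p=q+(D_c-\widetilde D)z,\ \ Z\succeq0,\ \operatorname{tr}Z\le R^2,\ \|z\|\le R\Big\}.$$

Projection onto this set is a conic least-squares problem. A pair $(q,p)$ determines the update

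$$\psi=m^{-1/2}\operatorname{sign}\big(m^{-1/2}y-D_cc+q\big),\qquad c^+=c+\frac{\theta}{64}\,\widetilde D^T(\sigma R\psi-p). \tag{5}$$

The vector $q$ is meant to cancel the quadratic part of the residual. The vector $p$ accounts for the difference between $\widetilde D$ and the unknown matrix $D_x$.

**Lemma 5** *Suppose that $\|x-c\|\le R$, and draw*

$$(q,p)=\mathrm{Sample}\big(\mathcal K(c,R),\ 5vR^2\sqrt{\log n},\ \theta R/16\big). \tag{6}$$

*With probability at least $n^{-C(vR/\theta)^2}$, we have $\|x-c^+\|^2\le(1-\theta^2/128)R^2$.*

**Proof** See Appendix B. ∎

Since $\delta$ measures only the distance to a line, the length of the first center must also be guessed.

**Lemma 6** *Given $\bar\delta>0$ with $\bar\delta\ge\delta$, one can draw in polynomial time a multiple $c$ of $\hat x$ such that $\min_\pm\|c\pm x\|\le2\bar\delta$ with probability at least $\sigma^5/(768(2+v\bar\delta))$.*

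**Proof** See Appendix B. ∎

**Algorithm 1** (Randomized Conic Descent)

*Input:* the data, the regularity constants, and a bound $\bar\delta\ge\delta$.

1. If $v\bar\delta\le\sigma/4$, return the solution of (4).
2. Draw $c$ as in Lemma 6 and set $R=2\bar\delta$.
3. While $vR>\sigma/4$, draw $(q,p)$ by (6), replace $c$ by $c^+$ from (5), and replace $R$ by $R\sqrt{1-\theta^2/128}$.
4. Return a solution of (4) with $c$ in place of $\hat x$, or declare failure if there is none.

## 4. Main Results

### 4.1 Deterministic Bound

**Theorem 7** *Consider a $(\sigma,\gamma,\Gamma)$-regular instance with $\delta\le\bar\delta$.*

* *(a) If $v\delta<(1-1/n)\sigma$, the penalized SDP returns $xx^T$.*
* *(b) If $\sqrt{\Gamma^2-\gamma^2}<\sigma$, then for every value of $\bar\delta$, Algorithm 1 returns $xx^T$ with probability at least*

$$n^{-C(v\bar\delta/\Gamma)^2/\theta^4}.$$

*The running time in (b) is polynomial in $n$, $m$, $1/\theta$ and $\log(2+v\bar\delta/\Gamma)$.*

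**Proof** Part (a) is Lemma 3. For (b), assume $\Gamma=1$. Lemma 3 also covers Step 1, so assume $v\bar\delta>\sigma/4$.

Put $X=(v\bar\delta)^2/\theta^4$. Since $\theta\le\sigma^2\le1$, we have $X\ge\max\{(v\bar\delta)^2,\ 1/(16\sigma^6)\}$. The probability in Lemma 6 is therefore at least $n^{-CX}$. On that event, choose the sign of $x$ so that $\|x-c\|\le R$.

The radii used in Step 3 satisfy $\sum R^2\le512\bar\delta^2/\theta^2$. Applying Lemma 5 conditionally at each iteration, the inequality $\|x-c\|\le R$ survives all iterations with probability at least $n^{-CX}$. At the end, $vR\le\sigma/4$. Also $c\neq0$, because (2) and (3) give $v\|x\|\ge\sigma$. Lemma 3 now applies to Step 4.

There are $O(\theta^{-2}\log(2+v\bar\delta/\sigma))$ iterations, each with $O(\log(2+nv\bar\delta/\theta))$ projections. ∎

### 4.2 Stochastic Bound

**Theorem 8** *Let $0<\beta\le1$ and $\alpha_0>0$. Consider a Gaussian instance with*

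$$N\le\frac{1-\beta}{2}\,m,\qquad m\ge\frac{900\,n}{\beta^4}.$$

*Outside an event of probability at most $3e^{-n/2}$, the following statements hold whenever $\alpha\ge\alpha_0$.*

* *(a) If $\alpha_0\ge2/\beta$, the penalized SDP returns $xx^T$.*
* *(b) Algorithm 1 returns $xx^T$ with probability at least $n^{-C/(\alpha_0^2\beta^8)}$ over its own randomness.*
* *(c) If the instance is identifiable, $O(n^{C/(\alpha_0^2\beta^8)})$ runs of Algorithm 1 determine $xx^T$ with probability at least $0.99$.*

**Proof** By Lemma 9 below, the instance is regular with $\sigma=2\beta/3$, $\gamma=1-\beta^2/15$ and $\Gamma=1+\beta^2/15$. These values give $\theta\ge\beta^2/7$. Take $\bar\delta=1/(2L\alpha_0)$, so that $v\bar\delta\le1/(2\alpha_0)$. Theorem 7 gives (a) and (b). For (c), repeat the algorithm and keep an output $zz^T$ that violates at most $N$ equations. ∎

**Lemma 9** *Let $J\in\mathbb R^{n\times m}$ be standard Gaussian, and let $\mathcal B$ be an independent $N$-set. With probability at least $1-3e^{-n/2}$, the inequalities (2) hold with*

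$$\gamma=1-2\sqrt{n/m},\qquad\Gamma=1+2\sqrt{n/m},\qquad\sigma=\sqrt{2/\pi}\,(1-2N/m)-3\sqrt{n/m}.$$

**Proof** The argument is standard and is recalled in Appendix B. ∎

Part (a) shows that the $O(\sqrt m)$ tolerance at a large fixed $\alpha$ is not a limitation of the penalized SDP. Parts (b) and (c) remove the need for a large $\alpha$: every fixed positive value suffices for a linear number of errors, at polynomial cost.

## 5. Lower Bounds

The first bound applies to all estimators, regardless of running time. It holds even when $N=0$.

**Theorem 10** *Let $16n\le m\le Kn$, $0\le N\le m$, and $n^{-1/4}\le\alpha_0\le1/(40\sqrt K)$. There is a Gaussian instance with $\mathbb P(\alpha\ge\alpha_0)\ge1-2e^{-n/2}$ on which every estimator returns $xx^T$ with probability at most*

$$n^{-1/(6400K\alpha_0^2)}.$$

**Proof** See Appendix C. ∎

Fix $\beta$ and a ratio $m/n\ge900/\beta^4$. In the stated range of $\alpha_0$, Theorems 8 and 10 show that the best guaranteed probability of recovery is $n^{-\Theta(1/\alpha_0^2)}$.

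Theorem 10 uses many indistinguishable solutions. If the solution is unique, the obstacle becomes computational. The randomized Exponential Time Hypothesis (ETH) asserts that, for some $\epsilon_0>0$, no bounded-error randomized algorithm decides 3-SAT with $\ell$ clauses in time $O(2^{\epsilon_0\ell})$. This is equivalent to the version that counts variables (Impagliazzo et al., 2001). In the next theorem, an algorithm is a randomized Turing machine that can read the data to any requested precision.

**Theorem 11** *Assume the randomized ETH. For every integer $K\ge16$ there is $c_K>0$ with the following property. Fix $0<\alpha_0\le c_K$ and a rational $0\le\rho<(1-1/K)/2$. Consider Gaussian instances with $m=Kn$ and $N=\lfloor\rho m\rfloor$ that are almost surely identifiable and satisfy $\mathbb P(\alpha\ge\alpha_0)\ge1-2e^{-n/2}$. No algorithm running in time $O(n^{c_K/\alpha_0^2})$ returns a vector within distance $1/2$ of $\pm x$ with probability at least $1/2$ on all such instances.*

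**Proof** See Appendix C. ∎

The last bound concerns the two conditions of Theorem 7. In the *planted sparse vector problem*, a subspace of $\mathbb R^{100n}$ is spanned by a nonzero vector $s$ and $n-2$ standard Gaussian vectors, independent of each other and of $s$. The vector $s$ has at most $N=o(n)$ nonzero entries. Given an orthonormal basis $Y$ of the subspace, one must find a unit vector $z^*$ with $Yz^*$ proportional to $s$. Mao and Wein (2021) conjecture, with support from low-degree lower bounds, that this is not possible in polynomial time for a Bernoulli–Gaussian $s$ with, for example, about $n^{0.51}$ nonzero entries.

**Theorem 12** *For every $\varepsilon>0$ there are constants $\sigma,\gamma,\Gamma$ and a polynomial-time map from $Y$ to an instance of (1) with state $x=(n,z^*)$, with $m=O(n)$, and with at most $N$ errors. With probability $1-o(1)$, this instance is $(\sigma,\gamma,\Gamma)$-regular and*

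$$v\delta\le(1+\varepsilon)\sigma,\qquad\sqrt{\Gamma^2-\gamma^2}\le(1+\varepsilon)\sigma.$$

**Proof** See Appendix C. ∎

A candidate for $z^*$ can be checked by testing sparsity. Hence a polynomial-time method with success probability $n^{-O(1)}$ on these instances would solve the planted problem. Under the conjecture, neither condition of Theorem 7 can be relaxed by a constant factor, even with only $O(m^{0.51})$ errors.

## 6. Conclusion

In the Gaussian model with a fixed error fraction below one half and a sufficiently large fixed ratio $m/n$, weak prior knowledge costs a factor $n^{\Theta(1/\alpha^2)}$ in the probability of recovery. This holds for $\alpha$ between $n^{-1/4}$ and a small constant. For identifiable instances and small fixed $\alpha$, the same order of exponent bounds the number of conic programs from above and, under the randomized ETH, the running time from below. We have not determined the optimal dependence on $\beta$ or on $m/n$. The constants in Algorithm 1 are large, and we make no claim about its practical performance.

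## Appendix A.

**Proof of Lemma 3** By (2) and (3), $n\sigma^2\le\|D_x\|_F^2\le v^2\|x\|^2$. Thus $x\ne0$ and $\delta^2/\|x\|^2<1/n$.

Let $P$ be the projector onto $x^\perp$. Every $W\succeq0$ can be written as

$$W=xx^T+xu^T+ux^T+Z,\qquad Z=PWP\succeq0.$$

We have $\|Mx\|=\delta$ and $\|P\hat x\|/\|\hat x\|=\delta/\|x\|$. Therefore

$$\langle M,W-xx^T\rangle\ge-2\delta\|u\|+(1-\delta^2/\|x\|^2)\operatorname{tr}Z.$$

Applying (3) to the eigenvectors of $Z$ gives $\|\mathcal A(Z)\|_1\le mv\operatorname{tr}Z$. Since $y-\mathcal A(W)=\eta-2J^Tu-\mathcal A(Z)$, condition (2) yields

$$\|y-\mathcal A(W)\|_1-\|\eta\|_1\ge2m\sigma\|u\|-mv\operatorname{tr}Z.$$

The objective at $W$ thus exceeds that at $xx^T$ by at least

$$2\Big(\frac{(1-1/n)\sigma}{v}-\delta\Big)\|u\|+\Big(\frac1n-\frac{\delta^2}{\|x\|^2}\Big)\operatorname{tr}Z.$$

Both coefficients are positive. ∎

**Proof of Lemma 4** Since $\|u^*\|/\sqrt{2\pi}=\mathbb E\max\{0,\langle g,u^*\rangle\}\le w$, the inequality $\|u-u^*\|\le\rho$ holds initially. Suppose it holds before some iteration. Put $\tau=\rho^2/(16w)$ and

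$$S=\Big\{e:\ \sup_{z\in\mathcal K}|\langle e,z-u^*\rangle|\le\rho^2/4\Big\}.$$

For $e=g$, the supremum has expectation at most $2w$. Markov's inequality gives $\mathbb P(\tau g\in S)\ge1/2$.

The set $S$ is symmetric. Averaging the Gaussian density at $e$ and $-e$ shows that, for every $a$,

$$\mathbb P(a+\tau g\in S)\ge e^{-\|a\|^2/(2\tau^2)}\,\mathbb P(\tau g\in S).$$

Hence $e=u-u^*+\tau g$ lies in $S$ with probability at least $\frac12\exp(-128w^2/\rho^2)$. This is at least $\exp(-137w^2/\rho^2)$, because $\rho\le3w$.

On that event, the new point $u'=\Pi_{\mathcal K}(u^*+e)$ satisfies

$$\|u'-u^*\|^2\le\langle e,u'-u^*\rangle\le\rho^2/4,$$

by the optimality condition for projection. So the inequality is preserved. The sum of $\rho^{-2}$ over all iterations is at most $4/(3\epsilon^2)$, and multiplying the probabilities proves the lemma. ∎

## Appendix B.

**Proof of Lemma 5** Put $h=x-c$, $\varrho=\|h\|\le R$ and $\epsilon=\theta/16$. Define

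$$q^*=D_hh,\qquad p^*=q^*+(D_c-\widetilde D)h=D_xh-\widetilde Dh.$$

Taking $Z=hh^T$ and $z=h$ shows that $(q^*,p^*)\in\mathcal K(c,R)$.

*Step 1: the guess.* The Euclidean distance between the ordered singular values of two matrices is at most their Frobenius distance (Mirsky, 1960). The singular values of $D_x$ lie in $[\gamma,1]$, so

$$\|D_c-\widetilde D\|_F\le\|D_c-D_x\|_F\le vR.$$

The matrix Gaussian series inequality (Tropp, 2015, Theorem 4.1.1) gives $\mathbb E\|m^{-1/2}\sum_rg_rM_r\|\le v\sqrt{2\log(2n)}$. For independent standard Gaussian vectors $g,g'\in\mathbb R^m$, it follows that

$$\mathbb E\sup_{\mathcal K(c,R)}\big[\langle g+g',q\rangle+\langle g',p-q\rangle\big]\le2vR^2\sqrt{\log(2n)}+vR^2\le5vR^2\sqrt{\log n}.$$

By Lemma 4, with probability at least $n^{-C(vR/\theta)^2}$, both $\|q-q^*\|$ and $\|p-p^*\|$ are at most $\epsilon R$. Assume this from now on.

*Step 2: the direction.* By (3),

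$$m^{-1/2}y-D_cc+q=2D_xh+(q-q^*)+m^{-1/2}\eta.$$

On good indices use $\operatorname{sign}(b+e)\,b\ge|b|-2|e|$. On bad indices use the trivial bound $-|b|$. Condition (2) gives $\langle\psi,D_xh\rangle\ge\sigma\varrho-\epsilon R$. Since $\|\psi\|\le1$,

$$\langle\psi,\widetilde Dh\rangle\ge\sigma\varrho-\|p^*\|-\epsilon R. \tag{7}$$

This is useful when $p^*$ is small. When $p^*$ is large, it supplies a direction itself. Indeed, $\|\widetilde Dh+p^*\|=\|D_xh\|\le\varrho$ and $\|\widetilde Dh\|\ge\gamma\varrho$. Expanding the square and using $1-\gamma^2=\sigma^2-\theta$ gives

$$-\langle p^*,\widetilde Dh\rangle\ge\tfrac12\|p^*\|^2-\tfrac12(\sigma^2-\theta)\varrho^2. \tag{8}$$

Let $d=\widetilde D^T(\sigma R\psi-p)$. Multiply (7) by $\sigma R$, add (8), and use $\|p-p^*\|\le\epsilon R$. After completing squares,

$$\langle d,h\rangle\ge\tfrac12\theta\varrho^2+\tfrac12(\|p^*\|-\sigma R)^2-\tfrac12\sigma^2(R-\varrho)^2-2\epsilon R^2.$$

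*Step 3: the contraction.* Since $\|p^*\|\le2R$, we have $\|d\|\le4R$. With $\zeta=\theta/64$,

$$\|h-\zeta d\|^2\le(1-\zeta\theta)\varrho^2+\zeta\sigma^2(R-\varrho)^2+(4\zeta\epsilon+16\zeta^2)R^2.$$

The first two terms form a convex function of $\varrho\in[0,R]$. Comparing the endpoints shows that its maximum is $(1-\zeta\theta)R^2$. The last term equals $\zeta\theta R^2/2$. The total is at most $(1-\theta^2/128)R^2$. ∎

**Proof of Lemma 6** Normalize $\|\hat x\|=1$, and choose the sign of $x$ so that $t=\langle x,\hat x\rangle\ge0$. Put

$$E=2\bar\delta+v\bar\delta^2,\qquad\Delta=16E/\sigma^3,\qquad t_r=\big(y_r/\hat x^TM_r\hat x\big)^{1/2},$$

with $t_r=0$ if the expression is not a real number. With probability $1/2$ let $t'=0$. Otherwise let $t'=t_r$ for a uniformly random $r$. Return $c=(t'+\omega)\hat x$, where $\omega$ is uniform on $[-3\Delta,3\Delta]$.

Let $h=x-t\hat x$ and

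$$e_r=x^TM_rx-t^2\hat x^TM_r\hat x=2x^TM_rh-h^TM_rh.$$

By (2) and (3), $\sum_r|e_r|\le mE$. So at most $m\sigma^2/8$ indices have $|e_r|>8E/\sigma^2$.

Taking $u=x$ in (2) gives $\sum_{\mathcal G}|y_r|\ge m\sigma\|x\|$ and $\sum_{\mathcal G}y_r^2\le m\|x\|^2$. By Cauchy–Schwarz, at least $m\sigma^2/4$ good indices have $|y_r|\ge\sigma\|x\|/2$. Thus at least $m\sigma^2/8$ good indices satisfy $|e_r/y_r|\le\Delta/\|x\|$.

If $\Delta\le\|x\|/2$, each such index has $t_r=t(1-e_r/y_r)^{-1/2}$, and hence $|t_r-t|\le\Delta$. Otherwise $t<2\Delta$. In both cases $|t'-t|\le2\Delta$ with probability at least $\sigma^2/16$. Given this, $|t'+\omega-t|\le\bar\delta$ with probability $\bar\delta/(3\Delta)$, and then $\|c-x\|\le2\bar\delta$. The product of the two probabilities is the stated bound. ∎

**Proof of Lemma 9** Except with probability $2e^{-t^2/2}$, every unit vector $u$ satisfies

$$\sqrt m-\sqrt n-t\le\|J^Tu\|\le\sqrt m+\sqrt n+t \tag{9}$$

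(Davidson and Szarek, 2001, Theorem II.13). Taking $t=\sqrt n$ gives $\gamma$ and $\Gamma$.

Condition on $\mathcal B$. Let $\chi_r=1$ on $\mathcal G$ and $\chi_r=-1$ on $\mathcal B$, let $J_r$ be the columns of $J$, and put

$$X=\sup_{\|u\|=1}\sum_r\chi_r\big(\sqrt{2/\pi}-|\langle J_r,u\rangle|\big).$$

Symmetrization and contraction (Ledoux and Talagrand, 1991) give $\mathbb EX\le2\,\mathbb E\|\sum_rJ_r\|\le2\sqrt{mn}$. The variable $X$ is $\sqrt m$-Lipschitz in $J$ for the Frobenius norm. By Gaussian concentration, $X\le3\sqrt{mn}$ except with probability $e^{-n/2}$. ∎

## Appendix C.

**Proof of Theorem 10** We mix the equations $\xi_i^2=t_i^2$ so that the Jacobian is exactly Gaussian at each of their solutions, while the matrices $M_r$ stay bounded.

*Step 1: a flat basis.* Let $U$ be a uniformly random $m\times n$ matrix with orthonormal columns. Let $T=O(G^TG)^{1/2}$, where $O$ is a uniformly random orthogonal matrix and $G\in\mathbb R^{m\times n}$ is standard Gaussian. Take $U,O,G$ independent. By the polar decomposition, $UT$ is standard Gaussian. The law of $T$ is invariant under orthogonal maps on the left. Consequently,

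$$UAT\ \text{ is standard Gaussian if $A$ is orthogonal and $(U,A)$ is independent of $T$.} \tag{10}$$

Put $n_0=\lfloor n/2\rfloor$. For $i=1,\dots,n_0$, take a vertex of the polytope

$$\{a:\ a\perp a_1,\dots,a_{i-1},\ \ \|Ua\|_\infty\le1\},$$

and normalize it to obtain $a_i$. At a vertex, at least $n-i+1\ge n/2$ entries of $Ua$ equal $\pm1$. Thus $\|Ua_i\|_\infty\le\sqrt{2/n}$.

Complete these vectors to an orthogonal matrix $A$, independently of $T$, and put $Q=UA$. Set $t_i=1$ for $i\le n_0$ and $t_i=n$ for $i>n_0$. We will use only the weaker bound

$$|Q_{ri}|/t_i\le2/\sqrt n\quad\text{for all }r,i. \tag{11}$$

*Step 2: the instance.* Use the coordinates $\xi=Tz/\sqrt m$ for $z\in\mathbb R^n$, and define

$$M_r=m^{-1/2}\,T^T\operatorname{diag}(Q_{r1}/t_1,\dots,Q_{rn}/t_n)\,T.$$

Then $z^TM_rz=\sqrt m\sum_iQ_{ri}\xi_i^2/t_i$. For $s\in\{0,1\}^{n_0}$, extended by zeros to length $n$, let $x_s$ be the vector with coordinates $\xi_i=(1-2s_i)t_i$. The matrices $x_sx_s^T$ are distinct, but they all give the same measurements. At $x_s$,

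$$J^T=UA\operatorname{diag}(1-2s)\,T,$$

which is standard Gaussian by (10).

Let $k=\lfloor1/(1600K\alpha_0^2)\rfloor$, so that $k\ge1/(3200K\alpha_0^2)$. Independently of everything else, draw $s$ uniformly among vectors with $k$ ones, and draw $\mathcal B$ uniformly among $N$-sets. Put $x=x_s$ and $\hat x=x_0$, and let $\eta$ be the indicator vector of $\mathcal B$.

*Step 3: the bounds.* By (9) with $t=\sqrt n$, the singular values of $T/\sqrt m$ lie in $[1/2,3/2]$ except with probability $2e^{-n/2}$. On this event, $\delta\le\|x_s-x_0\|\le4\sqrt k$, and (11) gives $L\le4.5\sqrt K$. Even the bound $L\le5\sqrt K$ implies

$$\alpha\ge1/(40\sqrt{Kk})\ge\alpha_0.$$

The data are independent of $s$, so every estimator succeeds with probability at most $\binom{n_0}{k}^{-1}$. Since $\alpha_0\ge n^{-1/4}$, we have $n_0/k\ge\sqrt n$. Hence $\binom{n_0}{k}\ge n^{k/2}$, which proves the theorem. ∎

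**Proof of Theorem 11** Keep the notation and the value of $k$ from the preceding proof. We use a formula to select one of the vectors $x_s$, without changing its Jacobian.

*Step 1: encoding a formula.* We use the standard grouping argument from parameterized complexity (see Chen et al., 2006). Split the $\ell$ clauses of a 3-SAT formula into $k$ groups of at most $\lceil\ell/k\rceil$ clauses. Introduce a Boolean unknown for each group and each satisfying assignment of that group's variables. Pad with unknowns constrained to be zero, so that there are $n_0=k8^{\lceil\ell/k\rceil}$ unknowns, and put $n=2n_0$.

Impose linear equations saying that each group selects exactly one assignment and that groups agree on shared variables. The Boolean solutions correspond to the satisfying assignments of the formula, and each has $k$ ones.

Give the unknowns independent uniform weights in $\{1,\dots,2n_0\}$. If a solution exists, the one of minimum weight is unique with probability at least $1/2$ (Mulmuley et al., 1987). Try each of the at most $2n_0k$ values of the total weight as an additional equation. It remains to solve a system $Fs=f$ that has exactly one Boolean solution $s$.

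*Step 2: an identifiable instance.* Put $u_i=(\xi_n/n-\xi_i)/2$ for $i\le n_0$. Let $H\succeq0$ be the matrix of trace one for which $z^THz$ is proportional to

$$\|Fu-(\xi_n/n)f\|^2+\sum_{i>n_0}(\xi_i-\xi_n)^2.$$

Replace $M_r$ by $M_r+b_rH$, where the $b_r$ are independent and uniform on $[-1,1]$. Since $Hx_s=0$, neither the Jacobian at $x_s$ nor the measurements change. The instance with state $x_s$ is therefore Gaussian, and its data can be generated without knowing $s$. On the singular value event above, $L\le4.5\sqrt K+1\le5\sqrt K$, so $\alpha\ge\alpha_0$.

Suppose that $z$ violates at most $N$ equations. Then

$$\mathcal A(zz^T)-\mathcal A(x_sx_s^T)=\sqrt m\,Q\,(\xi_i^2/t_i-t_i)_{i\le n}+(z^THz)\,b$$

has at least $m-2N\ge n+1$ zero entries. The range of $Q$ is uniformly random, and $b$ is independent with a density. So almost surely any $n+1$ rows of $[Q\ \ b]$ are linearly independent. It follows that $\xi_i^2=t_i^2$ for all $i$ and $z^THz=0$.

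After a change of sign, $\xi_n=n$. Then $\xi_i=n$ for all $i>n_0$, and $u$ is a Boolean solution of $Fu=f$. Hence $z=x_s$, and the instance is identifiable.

*Step 3: running time.* To compute $A$, solve the linear programs with $U$ rounded to $O(\log n)$ bits, and round each $a_i$ likewise before finding the next. Orthonormalize at the end. With a large enough constant in the precision, the gap between $\sqrt{2/n}$ and $2/\sqrt n$ absorbs the errors, so (11) holds. The pair $(U,A)$ remains independent of $T$. All other data are explicit functions of Gaussian and uniform variables. Except with probability $o(1)$, they can be evaluated in time polynomial in $n$ and the number of requested digits.

On the singular value event, a vector within $1/2$ of $\pm x_s$ has $\xi$-coordinates within $3/4$ of those of $\pm x_s$. Their signs reveal $s$, which can be checked against the formula.

An algorithm as in the theorem would thus decide 3-SAT with one-sided bounded error in time $O(n^{C(1+c_K/\alpha_0^2)})$. Since $n=O(2^{3\ell/k})$ and $1/k\le3200K\alpha_0^2$, this time is

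$$O\big(2^{CK(\alpha_0^2+c_K)\ell}\big).$$

For small enough $c_K$ and $\alpha_0\le c_K$, this contradicts the randomized ETH. ∎

**Proof of Theorem 12** Fix an integer $K>3$ with $(1-3/K)^{-1}\le1+\varepsilon$. Put $m_1=100n$, $m=Km_1$ and $\lambda=1/(3\sqrt K)$. For the unknown $(\xi,z)\in\mathbb R\times\mathbb R^{n-1}$, use three groups of equations:

* $2\sqrt m\,\xi\,(Yz)_r/n=0$ for $r=1,\dots,m_1$;
* $m_1$ copies of $\sqrt K\,\xi^2/n=\sqrt K\,n$;
* $(K-2)m_1$ copies of $\lambda\|z\|^2=\lambda$.

The state $x=(n,z^*)$ violates only the equations of the first group that lie in the support of $s$. Let these form $\mathcal B$. Take $\hat x=(1,0)$, so that $\delta=1$. The matrices in the first two groups have norm $o(1)$. Thus $v\delta\le\lambda$ for large $n$.

Write a unit vector as $u=(u_0,\ az^*+u')$ with $u'\perp z^*$, and put $w=Y\big((a+u_0/n)z^*+u'\big)$. The entries of $J^Tu$ in the three groups are $\sqrt m\,w_r$, $\sqrt K\,u_0$ and $\lambda a$. Uniformly in $u$,

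$$\|J^Tu\|^2/m=1+(1-2/K)\lambda^2a^2+o(1).$$

We may therefore take $\gamma^2=1-\lambda^2/K$ and $\Gamma^2=\gamma^2+\lambda^2$.

Apply Lemma 9, with no bad indices, to the $n-2$ Gaussian vectors. With probability $1-o(1)$, every $h$ in their span satisfies $\|h\|_1\ge0.4\sqrt{m_1}\|h\|$. The vector $w$ is the sum of such an $h$ and a multiple of $s$, and $\|h\|\ge\operatorname{dist}(w,\mathbb Rs)=\|u'\|$. The vectors $w$ and $h$ agree outside $\mathcal B$. For large $n$,

$$\sum_{r\notin\mathcal B}|w_r|\ge(0.4\sqrt{m_1}-\sqrt N)\|h\|\ge\tfrac13\sqrt{m_1}\|u'\|,\qquad\sum_{r\in\mathcal B}|w_r|\le\sqrt N\|w\|=o(\sqrt m).$$

Adding the three groups gives

$$\frac{\|J_{\mathcal G}^Tu\|_1-\|J_{\mathcal B}^Tu\|_1}{m}\ge\lambda\|u'\|+3\lambda|u_0|+(1-2/K)\lambda|a|-o(1).$$

So (2) holds with $\sigma=(1-3/K)\lambda$ for large $n$. Since $\lambda\le(1+\varepsilon)\sigma$, both stated inequalities follow. ∎
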